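\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\e}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{\sl A converse to the Euclidean logarithmic Sobolev inequality
for convex potentials in dimension at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
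\maketitle

\begin{abstract}
The general Euclidean logarithmic Sobolev inequality bounds the entropy of a
density $f$ on $\R^n$ by the mean of a convex function of $\nabla\log f$.
Each positive log-concave density is an equality case for a suitable convex
function. We show that for $n\geq2$ this property characterizes the entropy.
A continuous functional which shares it, and which satisfies a local H\"older
condition in $L^1$ of order greater than $n/(n+1)$, is a non-decreasing
function of the entropy on these densities. For a R\'enyi entropy of finite
order $p>0$, $p\neq1$, the possible equality cases are nowhere dense among
them. Neither statement holds on the line.

\begin{center}{\bf R\'esum\'e}\end{center}

L'in\'egalit\'e de Sobolev logarithmique euclidienne g\'en\'erale majore
l'entropie d'une densit\'e $f$ sur $\R^n$ par la moyenne d'une fonction
convexe de $\nabla\log f$. Toute densit\'e log-concave strictement positive
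est un cas d'\'egalit\'e pour une fonction convexe bien choisie. Nous
montrons que pour $n\geq2$ une fonctionnelle continue ayant cette
propri\'et\'e, et v\'erifiant une condition de H\"older locale dans $L^1$
d'ordre strictement sup\'erieur \`a $n/(n+1)$, est sur ces densit\'es une
fonction croissante de l'entropie.
\end{abstract}

\section{Introduction}

The optimal Euclidean logarithmic Sobolev inequality contains a free convex
function. Let $\phi$ be convex on $\R^n$ with $\int e^{-\phi}dx=1$, and let
$\phi^*$ be its Legendre transform. Sufficiently smooth probability densities
$f$ satisfy
\begin{equation}\label{lsi}
\Ent(f):=\int f\log f\,dx\leq-n+\int\phi^*(-\nabla\log f)\,f\,dx,
\end{equation}
with equality when $f=e^{-\phi}$. Refining a method of Bobkov and
Ledoux~\cite{BL}, Gentil~\cite{Gen} derives~\eqref{lsi} from the
Pr\'ekopa-Leindler inequality when $\phi$ is smooth, strictly convex and
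superlinear. He also shows that it is equivalent to a modified logarithmic
Sobolev inequality for the measure $e^{-\phi}dx$. A proof by mass transport
is given in~\cite{AGK}. The inequality is also a functional form of
Minkowski's first inequality, see~\cite{CF,CLR}. When $f$ is positive and
log-concave it holds with no further assumption on $\phi$,
by~\cite[Theorem~8]{CK}.

Every positive log-concave density is thus an equality case, once the
integrand is adapted to it. We ask which other functionals have this
property. More precisely, for which $\cF$ can one attach to each such density
$g$ a convex lower semicontinuous function $H_g$ and a non-decreasing
function $\Phi_g$ so that
\begin{equation}\label{gen}
\cF(f)\leq\Phi_g\left(\int H_g(-\nabla\log f)\,f\,dx\right)
\quad\text{for all $f$, with equality for $f=g$?}
\end{equation}
Two facts suggest that there should be many of them.
\begin{itemize}
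\item On the line, comparing log-concave densities through the integrals
in~\eqref{gen} amounts to comparing them in the dispersive order, which
Lehmann~\cite{Leh} used for location experiments. All R\'enyi entropies and
the variance are monotone for this order, and $\cF(f)=\int f^2dx$
satisfies~\eqref{gen} for every $g$, see Example~\ref{ex-line}.
\item In any dimension, the logarithmic Sobolev inequality is a limit of
optimal Gagliardo-Nirenberg inequalities, in which a R\'enyi entropy replaces
$\Ent$, see~\cite{DD,CNV}. These also have versions with a general convex
function~\cite{AGK,BCFGG}, although that function is then applied to the
gradient of a power of $f$.
\end{itemize}

We prove that for $n\geq2$ there is essentially only one. Assume that $\cF$
is continuous and satisfies the local H\"older condition of
Definition~\ref{def-reg}, as R\'enyi entropies of finite positive order and
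moments do. If~\eqref{gen} holds for a set of $g$ which is dense among
positive log-concave densities, then on these densities
\begin{equation}\label{concl}
\cF=\Theta\circ\Ent\quad\text{with $\Theta$ non-decreasing.}
\end{equation}
No algebraic form is assumed for $\cF$, and neither is any additivity or
invariance. The result is also local. For $\cF(f)=\pm\int f^pdx$, $p>0$,
$p\ne1$, it shows that the densities $g$ which admit an
inequality~\eqref{gen} are nowhere dense.

\medskip

The right-hand side of~\eqref{gen} depends only on the law of the score
$-\nabla\log f$. For log-concave $f$ this law is the moment measure of
Cordero-Erausquin and Klartag~\cite{CK}, whose relation with the entropy is
studied by Santambrogio~\cite{San} and Gozlan~\cite{Goz}. To our knowledge
the converse question has not been considered. The dimension enters our proof
through a classical fact: a polyhedron whose two-dimensional faces are
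triangles has only trivial Minkowski summands (Shephard~\cite{She}).
Johansen~\cite{Joh} and Bronshtein~\cite{Bro} proved related density theorems
for indecomposable convex functions of several variables. We combine this
rigidity with a truncation of vertices, which changes the law of the score at
order $\e^n$ and the density only at order $\e^{n+1}$. The idea of recovering
an entropy from an order relation is familiar in thermodynamics~\cite{LY}.

\bigskip

Section~\ref{s-main} contains the main theorem, followed by examples showing
the role of its hypotheses. In Section~\ref{s-renyi} we apply it to R\'enyi
entropies, moments and concentration functions. In Section~\ref{s-score} we
show that the conclusion persists when only densities with the same law of
the score are compared, so that the convexity of $H_g$ is not the
obstruction.

\section{A characterization of the entropy}\label{s-main}

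\subsection{The main theorem}

Let $\cC$ be the set of probability densities $f=e^{-V}$ whose potential
$V:\R^n\to\R$ is convex, with the distance of $L^1(dx)$. The \emph{score law}
$\nu_f$ is the image of $f\,dx$ under $\nabla V$. It has a finite first
moment, and integration by parts gives
\begin{equation}\label{ibp}
\int y\,d\nu_f(y)=0,\qquad\int x\cdot\nabla V\,f\,dx=n.
\end{equation}
We write $D_\lambda f(x)=\lambda^nf(\lambda x)$. This dilation multiplies the
score by $\lambda$ and adds $n\log\lambda$ to the entropy.

We use the following standard facts. Convergence $f_k\to f$ in $\cC$ is
equivalent to locally uniform convergence of the potentials, and it implies a
uniform bound $f_k\leq Ce^{-c|x|}$. Hence $\Ent$ is continuous on $\cC$.
Moreover $\nabla f_k\to\nabla f$ in $L^1$. Indeed the gradients are locally
bounded and converge almost everywhere, and their tails are uniformly small
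because $f_k$ is unimodal on every line. Finally, the set $\cS$ of densities
whose potential is smooth, with Hessian between two positive multiples of the
identity, is dense in $\cC$.

For $f,g\in\cC$ we write $f\preceq g$ if
\[
\int H\,d\nu_f\leq\int H\,d\nu_g\quad\text{for all convex }H:\R^n\to\R.
\]
By monotone convergence this extends to lower semicontinuous convex $H$ with
values in $\R\cup\{+\infty\}$.

\begin{defi}\label{def-reg}
Let $\cF:\cC\to\R$.
\begin{itemize}
\item A density $g\in\cC$ is \emph{extremal} for $\cF$ if $\cF(f)\leq\cF(g)$
for all $f\in\cC$ with $f\preceq g$.
\item The functional $\cF$ is \emph{regular} if it is continuous and if, for
each $f\in\cC$ and each ball, there are $C<\infty$ and $\alpha>n/(n+1)$ such
that
\begin{equation}\label{holder}
|\cF(g)-\cF(f)|\leq C\|g-f\|_{L^1}^\alpha
\end{equation}
for all $g\in\cC$ with $f/2\leq g\leq2f$ and $g/f$ constant outside that
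ball.
\end{itemize}
\end{defi}

If~\eqref{gen} holds, even only for $f\in\cC$, then $g$ is extremal. In
particular, by~\eqref{lsi}, every $g\in\cC$ is extremal for every functional
of the form~\eqref{concl}. Here is the converse.

\begin{thm}\label{main}
Let $n\geq2$ and let $\cF$ be regular.
\begin{enumerate}
\item[(i)] If the extremal densities are dense in $\cC$, then
$\cF=\Theta\circ\Ent$ on $\cC$ for a non-decreasing function $\Theta$.
\item[(ii)] If they are dense in an open set $\cU\subset\cC$, then each point
of $\cU$ has a neighbourhood on which $\cF$ is a non-decreasing function of
$\Ent$.
\end{enumerate}
\end{thm}

The proof needs four lemmas. We call $g\in\cC$ \emph{polyhedral} if its
potential is a maximum of finitely many affine functions.

\begin{lem}\label{l-closed}
If $\cF$ is continuous, a polyhedral density which is a limit of extremal
densities is extremal.
\end{lem}

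\begin{proof}
Let $g$ be polyhedral and let $g_k\to g$ with $g_k$ extremal. Write
$\nu_g=\sum_jm_j\delta_{y_j}$ with $m_j>0$, and let $C_j$ be the set where
the score of $g$ equals $y_j$. Then
\[
m_{j,k}:=\int_{C_j}g_k\,dx\to m_j,\qquad
y_{j,k}:=-\frac1{m_{j,k}}\int_{C_j}\nabla g_k\,dx\to y_j.
\]
Since $g$ is integrable, $0$ is interior to the convex hull of the $y_j$. So
for large $k$ the convex hull of the $y_{j,k}$ contains a fixed ball
$\{|y|\leq\rho\}$. Put $d_k=\max_j|y_j-y_{j,k}|/\rho$ and fix
$\theta\in(0,1)$.

Let $H$ be convex with $H\geq0=H(0)$. For large $k$, the point $\theta y_j$
is a convex combination of $y_{j,k}$, of a point of the ball and of $0$, with
weights $\theta$, $\theta d_k$ and $1-\theta-\theta d_k$. Hence
$H(\theta y_j)\leq\theta H(y_{j,k})+d_k\sum_lH(y_{l,k})$, and
\[
\sum_jm_jH(\theta y_j)\leq\sum_j(\theta m_j+d_k)H(y_{j,k})
\leq\sum_jm_{j,k}H(y_{j,k})\leq\int H\,d\nu_{g_k}
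\]
for $k$ larger than an index which does not depend on $H$. The last step is
Jensen's inequality. Score laws are centred, so we may add any affine
function to $H$, and therefore $D_\theta g\preceq g_k$.

If $f\preceq g$ we get $D_\theta f\preceq g_k$, so
$\cF(D_\theta f)\leq\cF(g_k)$. Let $k\to\infty$ and then $\theta\to1$.
\end{proof}

\paragraph{Triangulated potentials.}
Let $K=[-R,R]^n$ and let $x_1,\dots,x_N$ be distinct points of $K$ which
include its vertices. For $z\in\R^N$, let $U_z$ be the largest convex
function on $K$ such that $U_z(x_i)\leq z_i$ for all $i$. We call $z$
\emph{generic} if, for every affine function $A$, the points $x_i$ with
$A(x_i)=z_i$ are affinely independent. This excludes finitely many
hyperplanes of $\R^N$, one for each minimal affine dependence among the
$x_i$. For generic $z$, the maximal sets on which $U_z$ is affine are the
$n$-simplices of a triangulation $T$ of $K$, and $T$ does not change under
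small perturbations of $z$. Let $I$ be the set of indices of the vertices of
$T$.

There are finitely many simplices with vertices among the $x_i$. So, for $z$
in a given bounded set, all partial derivatives of $U_z$ are bounded by some
$L_0$. Fix $L>L_0$, let $\pi$ be the nearest point projection onto $K$, and
put
\[
V_z(x)=\min_{x'\in K}\big\{U_z(x')+L|x-x'|_1\big\}
=U_z(\pi x)+L|x-\pi x|_1,
\]
where $|\cdot|_1$ is the $\ell^1$ norm. This function is convex and piecewise
affine, and $|V_z-V_{z'}|\leq\max_i|z_i-z_i'|$. Its Legendre transform is
infinite outside the cube $B=[-L,L]^n$. On $B$, for generic $z$, it equals
\[
\psi(y)=\max_{i\in I}\{x_i\cdot y-z_i\}.
\]

Fix a generic $z$ and write $V=V_z$. A \emph{cell} is a set $C=\tau+N_F$,
where $F$ is a face of $K$ (possibly $K$ itself), $N_F$ is its outer normal
cone, and $\tau\subset F$ is a simplex of $T$ with the same dimension as $F$.
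The cells tile $\R^n$. On a cell $C$ we have $V(x)=y_C\cdot x-b_C$, with
$b_C=\psi(y_C)$. We record two properties.
\begin{itemize}
\item[(a)] The coordinates of $y_C$ normal to $F$ are equal to $\pm L$, and
the others lie in $[-L_0,L_0]$. So $y_C$ lies in the relative interior of a
face of $B$ which depends only on $F$. Both $y_C$ and $b_C$ are locally
affine functions of $z$.
\item[(b)] The maximum defining $\psi(y_C)$ is attained exactly at the
vertices of $\tau$. Indeed, since $L>L_0$, we have $V(x)>y_C\cdot x-b_C$ on
$K\setminus F$. The maximizing points therefore lie in $F$. They include the
vertices of $\tau$, and they are affinely independent.
\end{itemize}
For $i\in I$ let
\[
P_i=\partial V(x_i)=\mathrm{conv}\{y_C:x_i\in C\}
=\{y\in B:\psi(y)=x_i\cdot y-z_i\}.
\]
These polytopes cover $B$. If $\sigma$ is an $n$-simplex of $T$, then
$y_\sigma$ is interior to $B$, and by (b) the $P_i$ form near $y_\sigma$ a
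translate of the normal fan of $\sigma$. Hence each $P_i$ has non-empty
interior. Also, for each edge $[x_i,x_k]$ of $T$, the set $P_i\cap P_k$ has
dimension $n-1$ and is orthogonal to $x_i-x_k$.

The next lemma is the classical indecomposability argument, see~\cite{She}.
It is the only place where $n\geq2$ is used.

\begin{lem}\label{l-rigid}
Let $n\geq2$. If $h:B\to\R$ is convex and is affine on each $P_i$, then
$h=a\psi+\ell$ with $a\geq0$ and $\ell$ affine.
\end{lem}

\begin{proof}
Let $p_i$ be the gradient of $h$ on $P_i$. For an edge $[x_i,x_k]$, the two
affine pieces agree on $P_i\cap P_k$, so $p_i-p_k=a_{ik}(x_i-x_k)$. Convexity
gives $a_{ik}\geq0$. In a triangle $x_i,x_j,x_k$ of $T$ we have
\[
a_{ij}(x_i-x_j)+a_{jk}(x_j-x_k)+a_{ki}(x_k-x_i)=0,
\]
which forces $a_{ij}=a_{jk}=a_{ki}$. The coefficient is thus the same on all
the edges of an $n$-simplex. Adjacent $n$-simplices share an edge because
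$n\geq2$, so it takes a single value $a$ on $T$. Then $p_i-ax_i$ does not
depend on $i$, and the continuous piecewise affine function $h-a\psi$ is
affine.
\end{proof}

We now truncate the vertices. Choose $w_i$ in the interior of $P_i$ and put
\[
V^\e(x)=\max\Big\{V(x),\ \max_{i\in I}\big(z_i+\e+w_i\cdot(x-x_i)\big)\Big\}.
\]
Let $f$ and $f^\e$ be the probability densities proportional to $e^{-V}$ and
$e^{-V^\e}$. Both are polyhedral, and their score laws are supported in $B$.

\begin{lem}\label{l-cut}
As $\e\to0$, the ratio $f^\e/f$ tends uniformly to $1$ and is constant
outside a fixed ball, and $\|f^\e-f\|_{L^1}=O(\e^{n+1})$. Uniformly over
functions $h:B\to[0,1]$,
\begin{equation}\label{cut}
\int h\,d\nu_{f^\e}=\int h\,d\nu_f-\e^n\Gamma(h)+O(\e^{n+1}),
\end{equation}
where $\Gamma$ is a fixed finite linear combination of point evaluations. If
$h$ is convex then $\Gamma(h)\geq0$, with equality only if $h$ is affine on
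each $P_i$.
\end{lem}

\begin{proof}
The function $G_i(u)=\max_{y\in P_i}(y-w_i)\cdot u$ is positive for $u\neq0$,
so $\Omega_i=\{G_i<1\}$ is a bounded neighbourhood of $0$. We have
\[
V(x)-z_i-w_i\cdot(x-x_i)\geq G_i(x-x_i),
\]
with equality near $x_i$. So for small $\e$ the functions $V^\e$ and $V$
differ exactly on the disjoint sets $x_i+\e\Omega_i$. On the $i$-th set,
$0<V^\e-V\leq\e$ and $\nabla V^\e=w_i$. The two normalizing constants then
differ by $O(\e^{n+1})$, and the first assertions follow.

On $x_i+\e\Omega_i$ both densities equal $f(x_i)+O(\e)$. This
gives~\eqref{cut} with
\[
\Gamma(h)=\sum_{i\in I}\sum_{C\ni x_i}\beta_{iC}\big(h(y_C)-h(w_i)\big),
\qquad
\beta_{iC}=f(x_i)\,\mathrm{vol}\{u\in\Omega_i:x_i+\e u\in C\}.
\]
The numbers $\beta_{iC}$ are positive and do not depend on $\e$ when it is
small. Since $(1-G_i)_+$ is Lipschitz with compact support,
\[
\sum_{C\ni x_i}\beta_{iC}(y_C-w_i)=f(x_i)\int_{\Omega_i}\nabla G_i\,du=0.
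\]
Let $h$ be convex and let $\ell_i\leq h$ be affine with
$\ell_i(w_i)=h(w_i)$. The last identity yields
\[
\Gamma(h)=\sum_{i\in I}\sum_{C\ni x_i}\beta_{iC}\,(h-\ell_i)(y_C)\geq0.
\]
If $\Gamma(h)=0$, then $h=\ell_i$ at all the $y_C$ with $C\ni x_i$. By
convexity $h=\ell_i$ on their convex hull $P_i$.
\end{proof}

The last lemma is the main step. After the truncation, the entropy alone
suffices to compare two neighbouring densities.

\begin{lem}\label{l-key}
Let $n\geq2$ and let $t\mapsto z(t)$ be a $C^1$ curve with $z(0)=z$ generic.
Let $f_t$ be the probability density proportional to $e^{-V_{z(t)}}$, so that
$f_0=f$. Let $\omega$ be the maximum of $|\dot z_i(0)-\dot z_k(0)|$ over the
edges $[x_i,x_k]$ of $T$. If
\begin{equation}\label{friction}
\frac{d}{dt}\Big|_{t=0}\Ent(f_t)>\omega,
\end{equation}
then there is $M>0$ such that, for all small $t>0$,
\[
f^\e\preceq f_t\quad\text{with }\e=(Mt)^{1/n}.
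\]
\end{lem}

\begin{proof}
For small $t$ the cells do not change, and
$\nu_{f_t}=\sum_Cm_C(t)\delta_{y_C(t)}$ with $m_C(t)=\int_Cf_t\,dx$. The
functions $m_C$, $y_C$, $b_C$ are $C^1$. When the variable is omitted they
are evaluated at $t=0$, and so are their derivatives.

Let $\cH$ be the set of convex functions $h:B\to[0,1]$ which vanish at $0$
and equal $1$ at some vertex of $B$. It is closed in $[0,1]^B$, hence compact
for the topology of pointwise convergence. On $B$, every convex function is
the sum of an affine function and of a non-negative multiple of an element of
$\cH$. Our score laws are centred and supported in $B$, so it is enough to
compare them on $\cH$.

\emph{First order lower bound.}
By (a), the point $y_C(t)$ moves in the relative interior of a face of $B$.
On that face the elements of $\cH$ are uniformly Lipschitz near $y_C$. Fix a
small $r>0$. Uniformly in $h\in\cH$, convexity gives
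\[
h(y_C(t))-h(y_C)=h(y_C+t\dot y_C)-h(y_C)+o(t)
\geq t\,\frac{h(y_C)-h(y_C-r\dot y_C)}r+o(t).
\]
Therefore, uniformly in $h\in\cH$,
\begin{equation}\label{lower}
\int h\,d\nu_{f_t}-\int h\,d\nu_f\geq t\Lambda(h)+o(t),
\end{equation}
where
\[
\Lambda(h)=\sum_C\Big(\dot m_C\,h(y_C)
+m_C\,\frac{h(y_C)-h(y_C-r\dot y_C)}r\Big).
\]
If $\ell$ is affine, $\Lambda(\ell)$ is the derivative of the constant
$\int\ell\,d\nu_{f_t}=\ell(0)$, so $\Lambda(\ell)=0$.

\emph{The value of $\Lambda$ at $\psi$.}
Let $\xi=\partial_tV_{z(t)}$ at $t=0$. For $x\in C$ the number
$\xi(x)=\dot y_C\cdot x-\dot b_C$ is a convex combination of the numbers
$\xi(x_i)=\dot z_i$, where $x_i$ runs over the vertices of $C$. By (b), if
$r$ was chosen small enough,
\[
\frac{\psi(y_C)-\psi(y_C-r\dot y_C)}r
=\min_{i\in I,\ x_i\in C}x_i\cdot\dot y_C
\geq\dot b_C+\xi(x)-\omega\qquad\text{for all }x\in C.
\]
We integrate over $C$ against $f$ and sum over the cells:
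\[
\Lambda(\psi)\geq\sum_C(\dot m_Cb_C+m_C\dot b_C)+\int\xi f\,dx-\omega.
\]
On the other hand, the second identity in~\eqref{ibp} gives
\[
\Ent(f_t)=\sum_Cm_C(t)b_C(t)-n-\log\int e^{-V_{z(t)}}dx.
\]
Hence $\Lambda(\psi)\geq\frac d{dt}\big|_{t=0}\Ent(f_t)-\omega>0$.

\emph{Compactness.}
Let $h\in\cH$ with $\Gamma(h)=0$. Lemmas~\ref{l-cut} and~\ref{l-rigid} give
$h=a\psi+\ell$. We have $a>0$, since $\cH$ contains no affine function. So
$\Lambda(h)=a\Lambda(\psi)>0$. As $\Gamma\geq0$ on $\cH$, the open sets
$\{\Lambda+M\Gamma>0\}$ increase with $M$ and cover $\cH$. By compactness
there are $M,c>0$ such that $\Lambda+M\Gamma\geq c$ on $\cH$.

Take $\e^n=Mt$, so that $\e^{n+1}=o(t)$. From~\eqref{cut} and~\eqref{lower},
uniformly in $h\in\cH$,
\[
\int h\,d\nu_{f_t}-\int h\,d\nu_{f^\e}\geq ct+o(t),
\]
which is positive for small $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In case (i) put $\cU=\cC$. Lemma~\ref{l-closed} gives
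\begin{equation}\tag{P}\label{P}
\cF(f)\leq\cF(g)\quad\text{whenever $f,g\in\cU$ are polyhedral and }
f\preceq g.
\end{equation}
From now on we use only~\eqref{P} and the regularity of $\cF$.

\emph{A path of increasing entropy.}
Let $g_0,g_1\in\cS$ with $\Delta=\Ent(g_1)-\Ent(g_0)>0$. For $s\in[0,1]$ let
$\bar g_s$ be the probability density proportional to $g_0^{1-s}g_1^s$, and
put
\[
g_s=D_{\lambda_s}\bar g_s,\qquad
n\log\lambda_s=\Ent(g_0)+s\Delta-\Ent(\bar g_s).
\]
This path joins $g_0$ to $g_1$, and $\Ent(g_s)=\Ent(g_0)+s\Delta$. The
potentials $W_s=-\log g_s$ are smooth in $(s,x)$. Uniformly in $s$, their
Hessians lie between two positive multiples of the identity, and
$|W_s|+|\partial_sW_s|\leq C(1+|x|^2)$. Differentiating the entropy gives
\begin{equation}\label{cov}
\Cov_{g_s}(W_s,\partial_sW_s)=\Delta.
\end{equation}
We claim that $\cF(g_0)\leq\cF(g_1)$ if this path lies in $\cU$.

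\emph{Discretization.}
Take $R$ large and $\eta$ small, with $R/\eta$ an integer, and let the $x_i$
be the points of $K\cap\eta\mathbb Z^n$. Put $z_i(s)=W_s(x_i)+e_i$, where
$|e_i|\leq\eta^2$. We apply Sard's theorem in the variable $s$ to each of the
finitely many linear forms which define genericity. It allows us to choose
$(e_i)$ so that $z(s)$ is generic for all but finitely many $s$. Finally take
$L$ large, and let $f_s$ be the probability density proportional to
$e^{-V_s}$, where $V_s=V_{z(s)}$.

On $K$ we have
\[
W_s-\eta^2\leq V_s\leq W_s+C\eta^2.
\]
The first bound holds because $W_s$ is convex. For the second one, write a
point as a convex combination of the vertices of its lattice cube and use the
upper bound on the Hessian. Let $z(s)$ be generic. At the midpoint of an edge
$[x_i,x_k]$ of $T$, the lower bound on the Hessian gives
$V_s\geq W_s+c|x_i-x_k|^2-\eta^2$. All edges therefore have length $O(\eta)$.

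Let $\xi_s=\partial_sV_s$, and let $\omega_s$ be the quantity of
Lemma~\ref{l-key} at time $s$. On $K$, the function $\xi_s$ is the piecewise
affine interpolation of $\partial_sW_s$ on $T$, and $\xi_s=\xi_s\circ\pi$
everywhere. So, with $C_R$ independent of $s$, $\eta$ and $L\geq1$,
\[
\omega_s\leq C_R\eta,\qquad
\sup_K|\xi_s-\partial_sW_s|\leq C_R\eta,\qquad
\sup_{\R^n}|\xi_s|\leq C_R,\qquad
\int_{\R^n\setminus K}(1+|V_s|)e^{-V_s}dx\leq\frac{C_R}L.
\]
The densities $g_s$ have uniform Gaussian tails. Choosing $R$, then $\eta$,
then $L$, we can thus make the three quantities
\[
\|f_s-g_s\|_{L^1},\qquad\omega_s,\qquad
\big|\Cov_{f_s}(V_s,\xi_s)-\Cov_{g_s}(W_s,\partial_sW_s)\big|
\]
as small as we wish, uniformly in $s$ (the last two at generic times). Now
$\frac d{ds}\Ent(f_s)=\Cov_{f_s}(V_s,\xi_s)$. By~\eqref{cov} we may assume
that~\eqref{friction} holds at every generic time. Since the path $(g_s)$ is
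compact, we may also assume that $f_s\in\cU$ for all $s$.

\emph{Monotonicity along the path.}
Fix a generic time $s<1$. For small $t>0$, Lemma~\ref{l-key} gives
$f_s^\e\preceq f_{s+t}$ with $\e=(Mt)^{1/n}$. By~\eqref{P}, \eqref{holder}
and Lemma~\ref{l-cut},
\[
\cF(f_{s+t})\geq\cF(f_s^\e)\geq\cF(f_s)-O\big(t^{\alpha(n+1)/n}\big)
=\cF(f_s)-o(t).
\]
So the continuous function $s\mapsto\cF(f_s)$ has a non-negative lower right
Dini derivative outside a finite set. It is therefore non-decreasing, and
$\cF(f_0)\leq\cF(f_1)$. As $f_0$ and $f_1$ can be taken arbitrarily close to
$g_0$ and $g_1$, the claim follows.

\emph{Conclusion.}
If $g_0$ and $g_1$ tend to the same $g\in\cC$, then $\bar g_s\to g$ and
$\lambda_s\to1$ uniformly in $s$. So each $g\in\cU$ has an open neighbourhood
$\cV$ such that the path lies in $\cU$ whenever $g_0,g_1\in\cV\cap\cS$. In
case (i) we take $\cV=\cC$.

Let $g_0,g_1\in\cV$ with $\Ent(g_0)\leq\Ent(g_1)$. Replacing $g_1$ by
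$D_\lambda g_1$, with $\lambda>1$ close to $1$, makes this inequality strict.
We then approximate both densities by elements of $\cS$. The claim and the
continuity of $\cF$ give $\cF(g_0)\leq\cF(g_1)$. This says that $\cF$ is a
non-decreasing function of $\Ent$ on $\cV$.
\end{proof}

\subsection{Remarks and examples}

\begin{exa}[Regular functionals]\label{ex-reg}
Let $\Psi$ be $C^1$ on $(0,\infty)$, and assume that for some $\beta>0$
\begin{equation}\label{growth}
|\Psi(t)|+t|\Psi'(t)|=O(t^\beta)\quad\text{as }t\to0.
\end{equation}
Then $\cF(f)=\int\Psi(f)dx$ is regular, with $\alpha=1$. Continuity follows
from dominated convergence. In the ball of Definition~\ref{def-reg}, the
densities $f$ and $g$ stay in a compact subset of $(0,\infty)$, where $\Psi$
is Lipschitz. Outside it $g=cf$ with $|c-1|\leq C\|g-f\|_{L^1}$, and
$|\Psi(cf)-\Psi(f)|\leq C|c-1|f^\beta$. Polynomial moments are regular for
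the same reason, and so are $C^1$ functions of finitely many of these
functionals.
\end{exa}

\begin{exa}[The line]\label{ex-line}
Theorem~\ref{main} is false for $n=1$. Let $f=e^{-V}\in\cC$ have distribution
function $F$. The quantile function of $\nu_f$ is $q_f=V'\circ F^{-1}$, and
\[
J_f(u):=f(F^{-1}(u))=\int_u^1q_f(v)\,dv
=\min_{a\in\R}\Big\{\int(y-a)_+d\nu_f(y)+(1-u)a\Big\},
\]
the minimum being attained at $a=q_f(u)$. So $f\preceq g$ implies
$J_f\leq J_g$. Conversely, $J_f\leq J_g$ is the usual criterion for the
convex order in terms of integrated quantiles. This inequality means that the
increasing map transporting $f$ to $g$ is a contraction, which is the
dispersive order.

Every density is therefore extremal for the opposite of the variance, and for
$\int\theta(f)f\,dx=\int_0^1\theta(J_f)\,du$ with $\theta$ non-decreasing.
The formula for $J_f$ also gives an inequality of the form~\eqref{gen}:
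\[
\int f^2dx\leq\int H_g(-f'/f)\,f\,dx,\qquad
H_g(y)=\int_0^1\big((y-q_g(u))_++(1-u)q_g(u)\big)\,du,
\]
with equality for $f=g$.
\end{exa}

\begin{rem}
Continuity alone is not enough in Theorem~\ref{main}. The functional
$\int|\nabla f|\,dx=\int|y|\,d\nu_f$ is continuous on $\cC$, and every
density is extremal for it. For $n\geq2$ it is not invariant under volume
preserving linear maps, so it is not a function of the entropy. We do not
know the smallest exponent that could replace $n/(n+1)$ in
Definition~\ref{def-reg}.
\end{rem}

\section{Application to R\'enyi entropies, moments and concentration}
\label{s-renyi}

\begin{thm}\label{t-renyi}
Let $n\geq2$, let $\Psi$ be as in Example~\ref{ex-reg}, and let
$\cF(f)=\int\Psi(f)dx$.
\begin{enumerate}
\item[(i)] The extremal densities are dense in $\cC$ if and only if
$\Psi(t)=at\log t+bt$ with $a\geq0$ and $b\in\R$.
\item[(ii)] If $\Psi$ has this form on no interval $(0,t_0)$, they are
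nowhere dense. This applies to $\pm\int f^pdx$ for $p>0$, $p\neq1$.
\end{enumerate}
The extremal densities are also nowhere dense for $\pm\mathrm{tr}\,\Sigma_f$
and $\pm\log\det\Sigma_f$, where $\Sigma_f$ is the covariance matrix of $f$.
\end{thm}

\begin{proof}
Let $\cF$ be any of these functionals, and assume that its extremal densities
are dense in some non-empty open set. By Theorem~\ref{main}, $\cF$ is a
non-decreasing function of $\Ent$ on a non-empty open set. Pick a
non-Gaussian $f\in\cS$ in this set.

For smooth compactly supported $\chi_1,\chi_2$ and small $t\in\R^2$, the
density $f_t$ proportional to $fe^{t_1\chi_1+t_2\chi_2}$ belongs to $\cS$. At
$t=0$,
\[
\partial_{t_j}\Ent(f_t)=\Cov_f(\log f,\chi_j),\qquad
\partial_{t_j}\cF(f_t)=\Cov_f(u,\chi_j).
\]
Here $u=\Psi'(f)$ for the integral functional, and $u$ is a non-constant
quadratic polynomial for the functionals of $\Sigma_f$.

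Fix $\chi_1$ with $\Cov_f(\log f,\chi_1)=1$, and put $a=\Cov_f(u,\chi_1)$.
Monotonicity gives $a\geq0$. The functional $\cF(f_t)$ is constant along the
level curve of $\Ent(f_t)$ through $t=0$. Differentiating along this curve
gives $\Cov_f(u-a\log f,\chi_2)=0$. As $\chi_2$ is arbitrary, $u-a\log f$ is
constant.

For the functionals of $\Sigma_f$ this is impossible, because $f$ is not
Gaussian. For the integral functional, $\Psi'(t)-a\log t$ is constant on
$(0,\max f)$. By~\eqref{growth}, $\Psi(t)=at\log t+bt$ on this interval,
which proves (ii). If the extremal densities are dense in $\cC$, we can take
$\max f$ arbitrarily large, and one half of (i) follows. The other half
is~\eqref{lsi}.
\end{proof}

Thus, for $n\geq2$ and a R\'enyi entropy of finite order $p>0$, $p\neq1$, an
open and dense set of densities in $\cC$ are equality cases of no
inequality~\eqref{gen}, whatever $H_g$ and $\Phi_g$ may be.

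For functionals which are Lipschitz on the whole of $\cC$ the conclusion is
stronger, because the entropy is not one of them.

\begin{cor}\label{c-lip}
Let $n\geq2$. If $\cF:\cC\to\R$ is Lipschitz for the $L^1$ distance and its
extremal densities are dense, then $\cF$ is constant.
\end{cor}

\begin{proof}
We may assume that $\cF$ is $1$-Lipschitz. Theorem~\ref{main} gives
$\cF=\Theta\circ\Ent$. On the line let $p(t)=e^{-|t|}/2$, and let $p_r$ be
the density proportional to $e^{-|t|-(|t|-r)_+}$. With $u=e^{-r}/2$, a direct
computation gives
\[
\|p_r-p\|_{L^1}\leq2u,\qquad
\delta_r:=\Ent(p_r)-\Ent(p)=-\log(1-u)+\frac{ru}{1-u}\geq ru.
\]
Multiply both densities by a Gaussian density in the other variables, and
apply the same dilation to both. This gives
$0\leq\Theta(a+\delta_r)-\Theta(a)\leq2\delta_r/r$ for every $a\in\R$. For
$a<b$ it follows that $0\leq\Theta(b)-\Theta(a)\leq2(b-a+\delta_r)/r$. Let
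$r\to\infty$.
\end{proof}

\begin{exa}
For $v>0$, the concentration function
$Q_v(f)=\sup\{\int_Af\,dx:\mathrm{vol}(A)=v\}$ is Lipschitz and not constant.
So for every $n\geq2$ and every $v>0$ there are $f\preceq g$ with
$Q_v(f)>Q_v(g)$. The convex order of moment measures therefore does not imply
majorization of the corresponding densities, although it does on the line by
Example~\ref{ex-line}.
\end{exa}

Corollary~\ref{c-lip} can be restated without any functional.

\begin{cor}
Let $n\geq2$, $f,g\in\cC$ and $\delta>0$. There are densities
$f_0,f_0',\dots,f_m,f_m'$ in $\cC$ such that
\[
f_0=f,\qquad f_m'=g,\qquad f_k'\preceq f_{k+1}\ \ (0\leq k<m),\qquad
\sum_{k=0}^m\|f_k-f_k'\|_{L^1}<\delta.
\]
\end{cor}

\begin{proof}
Fix $f$ and let $c(g)$ be the infimum of the sum over all such chains.
Changing $f_m'$ shows that $c$ is $1$-Lipschitz. If $g\preceq g'$, appending
$f_{m+1}=f'_{m+1}=g'$ shows that $c(g')\leq c(g)$. So every density is
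extremal for $-c$, and $c$ is constant. Finally $c(f)=0$.
\end{proof}

\section{Application to densities with a prescribed score law}
\label{s-score}

Let $\cL$ be the set of probability densities $f=e^{-V}$ where $V$ is
Lipschitz, not necessarily convex, and $V(x)\geq c|x|-C$ for some $c,C>0$.
The score law $\nu_f$ is defined as before. It is centred and compactly
supported.

Inequality~\eqref{lsi} extends to $f\in\cL$ and to every finite convex
$\phi$. Indeed, mollifying $f$ decreases the right-hand side by Jensen's
inequality, and approximating $\phi$ from above by smooth uniformly convex
functions decreases $\phi^*$. Taking $\phi=-\log g$, we see that $\cF=\Ent$
satisfies
\begin{equation}\label{iso}
\cF(f)\leq\cF(g)\quad\text{whenever }f\in\cL,\ g\in\cC\text{ and }
\nu_f=\nu_g.
\end{equation}
In words, among these densities with a given score law, the log-concave one
has the largest value of $\Ent$. Property~\eqref{iso} would also follow from
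inequalities~\eqref{gen}, valid on $\cL$, in which $H_g$ is not convex or
$\Phi_g$ is not monotone. It still characterizes the entropy.

\begin{thm}\label{t-iso}
Let $n\geq2$ and $\cF:\cC\cup\cL\to\R$. Assume that $\cF$ is regular on
$\cC$, and continuous on $\cL$ for uniform convergence of the potentials.
If~\eqref{iso} holds, then $\cF$ is a non-decreasing function of $\Ent$ on
$\cC$.
\end{thm}

We use three known results.
\begin{itemize}
\item If $\nu=\sum_jm_j\delta_{y_j}$ is dominated by $\nu'$ in the convex
order, then $\nu'=\sum_jm_j\kappa_j$, where $\kappa_j$ is a probability
measure with barycentre $y_j$ (Strassen~\cite{Str}).
\item Let $\kappa$ be a finitely supported probability measure on $\R^n$ with
barycentre $y$. There are uniformly Lipschitz functions $u_k$ on $[0,1]^n$,
vanishing on the boundary, such that the law of $y+\nabla u_k$ under the
Lebesgue measure converges weakly to $\kappa$. This is the scalar case of the
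description of gradient Young measures~\cite{KP}.
\item A centred, compactly supported probability measure which is not carried
by a hyperplane is the score law of an element of $\cC$, unique up to
translation~\cite[Theorem~2]{CK}. (The essentially continuous potential given
there is finite, since its gradient is bounded.) If such measures are
supported in a fixed compact set and converge weakly to such a measure, then
the corresponding densities with barycentre $0$ converge in
$\cC$~\cite[Proposition~2.1]{Kla}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{t-iso}]
It is enough to check~\eqref{P} with $\cU=\cC$. Let $f\preceq g$ be
polyhedral. Write $f=e^{-V}$ and $\nu_f=\sum_jm_j\delta_{y_j}$, and let $C_j$
be the polyhedron on which $\nabla V=y_j$. Decompose
$\nu_g=\sum_jm_j\kappa_j$ as above, and let $u_{j,k}$ be the functions
associated with $\kappa_j$.

On each cube $a+[0,1/k]^n$, with $a\in k^{-1}\mathbb Z^n$, which is contained
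in some $C_j$, put
\[
V_k(x)=V(x)+k^{-1}u_{j,k}\big(k(x-a)\big).
\]
Elsewhere put $V_k=V$. The functions $V_k$ are uniformly Lipschitz and
$\sup|V_k-V|=O(1/k)$. So the densities $f_k$ proportional to $e^{-V_k}$
belong to $\cL$, and $\cF(f_k)\to\cF(f)$.

On each cube $f_k$ is constant up to a factor $1+O(1/k)$, and the mass of the
cubes contained in $C_j$ tends to $m_j$. Hence
$\nu_{f_k}\to\sum_jm_j\kappa_j=\nu_g$ weakly, with supports in a fixed
compact set. For large $k$ the measure $\nu_{f_k}$ is not carried by a
hyperplane, so $\nu_{f_k}=\nu_{g_k}$ for some $g_k\in\cC$. Translating $g_k$
so that it has the same barycentre as $g$, we get $g_k\to g$. By~\eqref{iso}
we have $\cF(f_k)\leq\cF(g_k)$, and in the limit $\cF(f)\leq\cF(g)$.
\end{proof}

\end{document}
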